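# Random Projection and PCA Trees Are Near-Optimal Quantizers of Log-Concave Distributions at Every Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Random projection trees, PCA trees and 2-means trees are standard tools for clustering and vector quantization. However, their published guarantees do not show that a tree with $k$ leaves can compete with the best $k$ centers. For data of intrinsic dimension $n$, these guarantees give error $k^{-c/n}$ for a small constant $c$, whereas the optimal rate is $k^{-2/n}$. In this work we close this gap for log-concave distributions. We prove that when the leaf of largest cost is split first, each of these trees has expected error within a universal constant of the $k$-means optimum. This holds for every log-concave distribution, every dimension and every $k$. In particular, choosing the cut directions at random loses only a constant factor against the best unstructured quantizer.

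## 1 Introduction

A simple way to quantize a distribution on $\mathbb R^d$ is to cut it with a hyperplane, repeatedly cut the resulting cells, and represent each cell by its mean. The normal of the hyperplane may be random (Dasgupta and Freund, 2009), the principal direction of the cell (Boley, 1998), or determined by 2-means (Steinbach et al., 2000). These methods encode a point along a single path, and a single run yields nested clusterings of all sizes.

The basic question about these methods is how their error after $k-1$ cuts compares with the optimal $k$-means error. Existing analyses bound the variance removed by one cut and multiply the bounds along the tree. A constant lost in each cut then becomes a constant in the exponent of $k$, so the resulting bound on the approximation ratio grows without limit. Asymptotic quantization theory does not answer the question either, since in high dimension it concerns values of $k$ which are far beyond those used in practice.

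In this work we answer the question for log-concave distributions. This class contains all Gaussians, all uniform distributions on convex bodies, and products of exponential or logistic distributions. We show that all three trees satisfy
$$\mathbb E\,\mathrm{cost}(T_k)\le C\cdot \mathrm{OPT}(k)\qquad\text{for every }k,$$
where $C$ does not depend on the distribution, the dimension or the condition number. Both sides are within constant factors of the distortion-rate function of the Gaussian with the same covariance. We also give guarantees for two other orders of growing the tree.

Our proof keeps track of information as well as variance. We observe a random point through Gaussian noise at the target resolution. As long as its cell is much larger than this resolution, the noisy observation almost determines the side of the next cut. Hence almost none of the information in the cut is wasted, and the waste forms a geometric series over the scales. The main difficulty is to control rare cells, which could use up most of the leaves. We do this with an exponential moment of the information density.

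## 2 Related Work

The works closest to ours are Dasgupta and Freund (2009) and Verma et al. (2009). The first shows that a random projection cut removes an $\Omega(1/n)$ fraction of the variance of a cell of covariance dimension $n$, which leads to error $k^{-c/n}$. The second proves bounds of this type for PCA and 2-means trees, with a sharper one-step bound for log-concave cells. It also points out that an advantage in one step need not persist over several levels. These results do not require log-concavity, and their trees use additional spherical cuts to handle outliers. For log-concave distributions, we obtain the exponent $2/n$ and a constant approximation ratio for each distribution, with hyperplane cuts alone. Part 1 of Lemma 5.5 is a variant of their one-step bounds.

Greedily grown tree-structured quantizers were studied by Riskin and Gray (1991), and their termination and consistency by Nobel and Olshen (1996) and Nobel (1997). Cecini et al. (2019) give rates for pruning a given partition tree. Luschgy and Pagès (2015) prove asymptotic rate optimality for greedy insertion of centers, which does not produce a tree. For arbitrary data, hierarchies with a constant ratio at every level can be assembled from solutions of the flat problems (Lin et al., 2010). In contrast, the ratio of Ward's greedy bottom-up method can be exponential in the dimension (Großwendt et al., 2019).

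Our lower bound on $\mathrm{OPT}(k)$ combines Shannon's lower bound with the slicing theorem of Klartag and Lehec (2025), which builds on Guan (2024). The entropic form of slicing appears in Bobkov and Madiman (2011a), and entropy bounds of this kind were applied to rate-distortion by Marsiglietti and Kostina (2018). Comparing a quantizer with an additive noise channel is a classical idea (Zamir and Feder, 1992). Lemma 5.6 adapts the concentration of information for log-concave vectors (Bobkov and Madiman, 2011b). We also use the argument of Khas'minskii (1959) for exponential moments of additive functionals.

## 3 Preliminaries

**Distributional Assumptions:** Let $\mu$ be a distribution on $\mathbb R^d$ with a log-concave density. We place the origin at its mean, and denote its covariance by $\Sigma$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$. Let
$$\mathrm{OPT}(k)=\inf_{c_1,\dots,c_k}\mathbb E_{X\sim\mu}\min_i|X-c_i|^2 .$$
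We work at the population level, so the algorithms have exact access to $\mu$. Logarithms are natural. We use the following standard facts (Borell, 1974; Lovász and Vempala, 2007).

- **(F1)** Log-concavity is preserved by conditioning on convex sets, by linear maps and by convolution.
- **(F2)** A log-concave variable on $\mathbb R$ with variance $\sigma^2$ has density at most $1/\sigma$. Each side of its mean has probability at least $1/e$.
- **(F3)** If $X$ is log-concave, $\|\cdot\|$ is a seminorm and $\mathbb P(\|X\|\le r)\ge 3/4$, then $(\mathbb E\|X\|^p)^{1/p}\le Cpr$ for all $p\ge1$, with $C$ universal. One can always take $r=2(\mathbb E\|X\|^2)^{1/2}$.

**Partition Trees:** We identify a node $u$ with its convex cell. Let $m_u=\mu(u)$, let $\mu_u$ be $\mu$ conditioned on $u$, let $\Sigma_u$ be its covariance, and let $V_u=\operatorname{tr}\Sigma_u$. The *cost* of $u$ is $m_uV_u$, and $\mathrm{cost}(T)$ is the total cost of the leaves of $T$. This is the squared error of mapping each point to the mean of its leaf, so a tree with $k$ leaves has cost at least $\mathrm{OPT}(k)$.

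A *cut* with normal $v$ and threshold $\zeta$ divides $u$ into $u^0=u\cap\{\langle v,x\rangle\le\zeta\}$ and $u^1=u\setminus u^0$. If the children have means $a_0,a_1$ and $p=\mu_u(u^1)$, the *gain* of the cut is
$$g_u=V_u-(1-p)V_{u^0}-pV_{u^1}=p(1-p)|a_1-a_0|^2 .$$

**Algorithm:** A *cut rule* chooses the cut at $u$ from $\mu_u$ and fresh randomness. We have three rules in mind.

- *Random projection (RP):* $v\sim\mathcal N(0,I)$, and $\zeta$ is the median or the mean of $\langle v,X\rangle$ under $\mu_u$.
- *PCA:* $v$ is a top eigenvector of $\Sigma_u$, and $\zeta$ is the median or the mean.
- *2-means:* the children form an optimal 2-means partition of $\mu_u$.

Applying a rule at every node defines an infinite tree. Its subtrees $T_k$ are defined as follows. $T_1$ is the root, and $T_{k+1}$ is obtained by splitting a leaf of $T_k$ of largest cost.

## 4 The Gaussian Benchmark

In this section we define the quantity through which we compare trees with optimal quantizers.

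**Definition 4.1.** For real $k>0$, let
$$G(k)=\min\Big\{\sum_i\lambda_ie^{-2r_i}\;:\;r_i\ge0,\ \sum_ir_i\le\max(0,\log k)\Big\}.$$

This is the distortion-rate function of $\mathcal N(0,\Sigma)$. It is non-increasing in $k$, and it is monotone and homogeneous in $\Sigma$. For a noise variance $s>0$ we also define
$$A(s)=\sum_i\frac{\lambda_i}{\lambda_i+s},\qquad F(s)=sA(s),\qquad R(s)=\frac12\sum_i\log\Big(1+\frac{\lambda_i}s\Big).$$
The function $A$ is an effective dimension. It is decreasing, and $R'(s)=-A(s)/(2s)$. Hence for $x\ge1$,
$$F(xs)\le xF(s),\qquad R(xs)\le R(s)-\tfrac12A(xs)\log x. \tag{1}$$

**Lemma 4.2.**
1. For $k>0$ and $x\ge1$, $G(k/x)\le x^2G(k)$.
2. If $k>1$ and $R(\theta)=\log k$, then $F(\theta)\le3G(k)$.

The next theorem says that no quantizer is much better than this benchmark. It is the only place where we use the slicing theorem. Both proofs appear in the supplementary material.

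**Theorem 4.3.** There is a universal $c_0>0$ such that $\mathrm{OPT}(k)\ge c_0G(k)$ for every integer $k\ge1$.

## 5 Regular Cuts and Largest-Cost Growth

In this section we show that $T_k$ matches the benchmark. The proof uses only two properties of the cut rule.

### 5.1 Setup and Additional Notations

Let $M_u(s)=s\Sigma_u(\Sigma_u+sI)^{-1}$. This is the error covariance of the best affine estimate of $X\sim\mu_u$ from $Y=X+\sqrt sZ$, where $Z\sim\mathcal N(0,I)$ is independent of $X$. For a cut with normal $v$, define
$$F_u(s)=\operatorname{tr}M_u(s),\qquad \varepsilon_u(s)=\frac{v^\top M_u(s)v}{v^\top\Sigma_uv}\le1 .$$
Thus $\varepsilon_u(s)$ is the fraction of the variance along $v$ that this estimate misses.

**Definition 5.1.** Let $0<\alpha\le1/2$. A cut rule is *$\alpha$-regular* if at every node $u$:
1. Both children always have $\mu_u$-probability at least $\alpha$.
2. For every $s>0$, $\ \mathbb E\,\varepsilon_u(s)\le\alpha^{-1}(F_u(s)/V_u)^{1/3}$, where the expectation is over the cut.

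**Lemma 5.2.** The RP, PCA and 2-means rules are $\alpha$-regular for a universal $\alpha$. The last two also satisfy $g_u\ge c\,\lambda_{\max}(\Sigma_u)$ for a universal $c>0$.

From now on we fix an $\alpha$-regular rule. The symbol $\lesssim$ hides factors which depend only on $\alpha$.

Let $U_0,U_1,\dots$ be the path in the infinite tree of an independent point $X\sim\mu$. Let $\mathcal F_i$ be generated by $U_0,\dots,U_i$ and the cuts at $U_0,\dots,U_{i-1}$. Given $\mathcal F_i$, the law of $X$ is $\mu_{U_i}$.

### 5.2 Main Result

**Theorem 5.3.** For every $\alpha$-regular rule, every log-concave $\mu$ and every integer $k\ge1$,
$$\mathbb E\,\mathrm{cost}(T_k)\lesssim G(k)\lesssim\mathrm{OPT}(k).$$

The expectation is only over the randomness of the rule. Taking $r_i=(\log k)/n$ for $i\le n$ in Definition 4.1 gives the following.

**Corollary 5.4.** For RP, PCA and 2-means trees there is a universal $C$ such that $\mathbb E\,\mathrm{cost}(T_k)\le C\cdot\mathrm{OPT}(k)$ for all $k$. Moreover, for all $1\le n\le d$,
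$$\mathbb E\,\mathrm{cost}(T_k)\le C\Big(k^{-2/n}\sum_{i\le n}\lambda_i+\sum_{i>n}\lambda_i\Big).$$

Some assumption on $\mu$ is necessary. For the uniform distribution on $\{-1,-\eta,\eta,1\}$, cuts at the mean give $\mathrm{cost}(T_3)=(1-\eta)^2/8$, while $\mathrm{OPT}(3)\le\eta^2/2$.

The proof of Theorem 5.3 has three steps. First, we construct a potential which is almost additive over a cut (Lemma 5.7). Second, we deduce that a cell rarely has both small mass and large variance (Propositions 5.8 and 5.9). Third, we count the nodes of large cost (Proposition 5.10). Proofs which are omitted here are given in full in the supplementary material.

We start with two lemmas. The first concerns a single cut.

**Lemma 5.5.** Suppose that both children of $u$ have $\mu_u$-probability at least $\alpha$.
1. $g_u\ge\alpha\, v^\top\Sigma_uv/(9|v|^2)$, and $g_u\ge\ell\,(\alpha/18-2\varepsilon_u(\ell))$ for every $\ell>0$.
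2. The child containing $X\sim\mu_u$ can be predicted from $X+\sqrt sZ$ with error probability at most $3\varepsilon_u(s)^{1/3}$.

For the next three statements, fix $s>0$, an integer $j\ge1$ and an orthogonal projection $P$ of rank $\min(j,d)$. Let
$$K=\{x:|x-Px|^2\le js\},$$
and let $\varphi$ be the density of $\sqrt sZ$. The *information density* of a random vector $X$ is $\iota=\log\big(\varphi(Y-X)/f(Y)\big)$, where $f$ is the density of $Y=X+\sqrt sZ$. Its mean is $I(X;Y)\ge0$.

**Lemma 5.6.** If $X$ is log-concave and supported in $K$, then for $0<b\le0.99$,
$$\mathbb E\,e^{b\iota}\le\exp\big(b\,(\mathbb E\iota+10j)\big).$$

The ambient dimension does not appear in this bound. Let $\nu=\mu(\cdot\cap K)$, let $\nu_u$ be $\mu$ conditioned on $u\cap K$, and let $\iota_u$ be the information density of $X\sim\nu_u$. Our potential is
$$\Phi(u)=\nu(u)^{1-b}\,\mathbb E\,e^{b\iota_u}\ \ge\ \nu(u)^{1-b}, \tag{2}$$
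where the inequality is Jensen's.

We say that $u$ is *clean* if $\mu_u(K^c)\le\alpha/2$. For a clean node $u$ and $i\in\{0,1\}$,
$$\nu_u\le2\mu_u,\qquad \nu_u(u^i)\ge\alpha/2,\qquad \nu(u^i)\ge m_{u^i}/2. \tag{3}$$

**Lemma 5.7.** Let $0<b\le\min(0.95,\,11/j)$. There is $C_1=C_1(\alpha)$ such that for every clean node $u$,
$$\Phi(u^0)+\Phi(u^1)\le e^{z_u}\Phi(u),\qquad\text{where } z_u=\frac{C_1}{j}\,\varepsilon_u(s)^{1/156}.$$

Next we show that the losses $z_u$ have a bounded sum along the path, regardless of its length.

**Proposition 5.8.** There is $L=L(\alpha)$ with the following property. Let $\tau$ be the first $i$ such that $U_i$ is not clean or $V_{U_i}\le Ljs$, and let $\beta=\min(0.9,\,10/j)$. Then $\tau$ is almost surely finite, and
$$\mathbb E\,m_{U_\tau}^{-\beta}\lesssim e^{\beta R(s/2)},\qquad \mathbb P(U_\tau\text{ is not clean})\lesssim\mu(K^c).$$

We now choose $s$, $j$ and $P$ separately for each scale.

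**Proposition 5.9.** Let $k>1$, $R(\theta)=\log k$ and $t\ge1$. Then
$$\mathbb P\Big(\exists i:\ m_{U_i}\le\frac1{tk}\ \text{ and }\ V_{U_i}\ge tF(\theta)\Big)\lesssim t^{-1.1}.$$
If $A(t^{0.9}\theta)\ge3$, the same holds with $1/k$ in place of $1/(tk)$.

Since the exponent exceeds 1, the rare cells can be summed over all scales. Let $N(k)$ be the number of nodes of the infinite tree whose cost is at least $3G(k)/k$.

**Proposition 5.10.** For every integer $p\ge1$ and real $k>0$, $\ \mathbb E\,N(k)^p\le C(\alpha,p)\,k^p$.

The theorem follows from this count.

*Proof of Theorem 5.3.* Let $x\ge1$ and $\Delta=3G(k/x)/(k/x)$. The cost of a child is at most that of its parent, so the largest leaf cost never increases as the tree grows. If some leaf of $T_k$ has cost at least $\Delta$, then so do all $k-1$ internal nodes, and $N(k/x)\ge k$. Otherwise $\mathrm{cost}(T_k)\le k\Delta\le3x^3G(k)$, by Lemma 4.2. Proposition 5.10 with $p=4$ therefore gives
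$$\mathbb P\big(\mathrm{cost}(T_k)>3x^3G(k)\big)\le\mathbb P\big(N(k/x)\ge k\big)\lesssim x^{-4}.$$
Integrating this tail gives $\mathbb E\,\mathrm{cost}(T_k)\lesssim G(k)$. The second inequality is Theorem 4.3. ∎

## 6 Other Growth Orders

In this section we consider two other common ways of choosing the leaf to split. The proofs appear in the supplementary material. The first way is to choose the split which reduces the cost the most.

**Theorem 6.1.** Use the PCA rule or the 2-means rule with deterministic tie-breaking, and always split a leaf which maximizes $m_ug_u$. Then for every $k$, the tree with $k$ leaves has cost at most $C\cdot\mathrm{OPT}(k)$, with $C$ universal.

The second way is to build a complete tree with median cuts. This is not always near-optimal. For the standard exponential distribution on the line, the rightmost leaf has mass $1/k$ and variance 1, whereas $\mathrm{OPT}(k)$ is of order $k^{-2}$. However, it suffices that a few leading eigenvalues are comparable.

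**Theorem 6.2.** Let $d\ge6$ and $\kappa=\lambda_1/\lambda_6$. For every $k$ which is a power of two, the complete RP or PCA tree with median cuts and $k$ leaves has expected cost at most $C\kappa^{10}\,\mathrm{OPT}(k)$, with $C$ universal.

## 7 Conclusion

We showed that RP, PCA and 2-means trees approximate the optimal $k$-means error of a log-concave distribution within a universal constant, at every size and in every dimension. As a consequence, this optimal error is determined up to universal constants by the spectrum of the covariance.

Several questions remain. Our constant is very large, and its true value may separate the three rules. Our analysis is at the population level, and we have not determined how many samples are needed to achieve it. Finally, the example in Section 5.2 suggests that mixtures of log-concave distributions require additional leaves, and it would be interesting to know how many.

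# Supplementary Material

## A Proofs for Section 4

### A.1 Proof of Lemma 4.2

1. Take optimal rates $r_i$ for $G(k)$. They can be made feasible for $k/x$ by decreasing them by at most $\log x$ in total. Each term $\lambda_ie^{-2r_i}$ then grows by a factor of at most $x^2$.

2. For $r\ge0$ we have $1+2\lambda/\theta\le e^{2r}(1+2\lambda e^{-2r}/\theta)$, and so
$$\log(1+2\lambda/\theta)\le2r+2\lambda e^{-2r}/\theta.$$
Sum this over the eigenvalues with the optimal rates, and use $2\sum_ir_i\le2\log k=\sum_i\log(1+\lambda_i/\theta)$. We get
$$\frac{2G(k)}\theta\ge\sum_i\log\Big(1+\frac{\lambda_i}{\lambda_i+\theta}\Big)\ge A(\theta)\log2 .$$
The claim follows since $2/\log2<3$. ∎

### A.2 Proof of Theorem 4.3

Klartag and Lehec (2025, Theorem 1.2 and equations (3) and (6)) show that there is a universal $c_0>0$ such that every random vector $W$ with a log-concave density has differential entropy
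$$h(W)\ge\tfrac12\log\det\big(2\pi e\,c_0\operatorname{Cov}(W)\big).$$

Let $q$ be a quantizer with at most $k$ values. In an eigenbasis of $\Sigma$, put $d_i=\mathbb E(X_i-q_i(X))^2>0$ and $J=\{i:d_i<c_0\lambda_i\}$. The marginal $X_J$ is log-concave. By the Gaussian maximum entropy bound, $h(X_J\mid q(X))\le\frac12\sum_{i\in J}\log(2\pi e\,d_i)$. Therefore
$$\log k\ge h(X_J)-h(X_J\mid q(X))\ge\sum_{i\in J}\tfrac12\log\frac{c_0\lambda_i}{d_i}.$$
Let $r_i$ be the $i$-th summand for $i\in J$, and $0$ otherwise. These rates are feasible, and $d_i\ge c_0\lambda_ie^{-2r_i}$ for all $i$. Hence $\sum_id_i\ge c_0G(k)$. ∎

## B Proofs for Section 5

### B.1 Proof of Lemma 5.5

Let $\sigma^2=v^\top\Sigma_uv$ and $p=\mu_u(u^1)$. By (F2), the density of $\langle v,X\rangle$ is at most $1/\sigma$.

**Part 1.** The density bound gives $\langle v,a_1\rangle-\zeta\ge p\sigma/2$ and $\zeta-\langle v,a_0\rangle\ge(1-p)\sigma/2$. Put $w=\sqrt{p(1-p)}\,(a_1-a_0)$. Then $g_u=|w|^2$. Since $p(1-p)\ge\alpha/2$, we have $\langle v,w\rangle\ge\sigma\sqrt\alpha/3$. This proves the first inequality.

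For the second, write $v=v'+v''$, where $v'$ is the component in the eigenspaces of $\Sigma_u$ with eigenvalue at least $\ell$. Then $|v'|\le\sigma/\sqrt\ell$. By the law of total variance $ww^\top\preceq\Sigma_u$, so
$$\langle v'',w\rangle^2\le v''^\top\Sigma_uv''\le2v^\top M_u(\ell)v=2\varepsilon_u(\ell)\sigma^2 .$$
Thus $\sqrt\alpha/3\le\sqrt{g_u/\ell}+\sqrt{2\varepsilon_u(\ell)}$. Squaring gives $\alpha/9\le2g_u/\ell+4\varepsilon_u(\ell)$.

**Part 2.** Let $\varepsilon=\varepsilon_u(s)$. The best affine estimate of $\langle v,X\rangle$ has mean squared error $\varepsilon\sigma^2$. Predict the child by comparing this estimate with $\zeta$. A mistake requires that $|\langle v,X\rangle-\zeta|\le\varepsilon^{1/3}\sigma$ or that the estimation error exceeds $\varepsilon^{1/3}\sigma$. These events have probability at most $2\varepsilon^{1/3}$ and $\varepsilon^{1/3}$, respectively. ∎

### B.2 Proof of Lemma 5.2

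Cuts at the median or the mean give each child probability at least $1/e$, by (F2). Write $\lambda=\lambda_{\max}(\Sigma_u)$ and $\rho=F_u(s)/V_u$, and note that $s/(\lambda+s)\le\rho\le1$.

**RP.** Let $a>0$ and $y=1/(2aV_u)$. Since $\det(I+2y\Sigma_u)\ge2yV_u$,
$$\mathbb P(v^\top\Sigma_uv\le aV_u)\le e^{yaV_u}\det(I+2y\Sigma_u)^{-1/2}\le\sqrt{ea}.$$
Also $\mathbb E\,v^\top M_u(s)v=F_u(s)$. Hence $\mathbb E\,\varepsilon_u(s)\le\sqrt{ea}+\rho/a$. Taking $a=\rho^{2/3}$ gives the bound $3\rho^{1/3}$.

**PCA.** Any unit normal with $v^\top\Sigma_uv\ge a\lambda$ satisfies
$$\varepsilon_u(s)\le\frac{\lambda_{\max}(M_u(s))}{a\lambda}=\frac{s}{a(\lambda+s)}\le\frac{\rho^{1/3}}a. \tag{4}$$
For PCA we can take $a=1$. The bound on the gain follows from Lemma 5.5.

**2-means.** The optimal partition is given by the perpendicular bisector of $a_0$ and $a_1$, so its unit normal $v$ is parallel to $a_1-a_0$. Its gain is at least that of the PCA median cut. By Lemma 5.5, $v^\top\Sigma_uv\ge g_u\ge\lambda/18$, and (4) applies.

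It remains to check the balance. Let $B$ be the indicator of the smaller child, and let $p\le1/2$ be its probability. By Hölder's inequality and (F3), $|\operatorname{Cov}(\langle v,X\rangle,B)|\le C\sqrt\lambda\,p^{3/4}$. Therefore
$$\frac{\lambda}{18}\le g_u=\frac{\operatorname{Cov}(\langle v,X\rangle,B)^2}{p(1-p)}\le2C^2\lambda\sqrt p,$$
so $p$ is at least a universal constant. ∎

### B.3 Proof of Lemma 5.6

Use subscripts 1 and 2 for the components in the range and the kernel of $P$. Let $f_1$ be the density of $Y_1$. Then $\iota=\iota_1+\iota_2$, where
$$\iota_1=\log\frac{\varphi_1(Y_1-X_1)}{f_1(Y_1)},\qquad\iota_2=\log\frac{\varphi_2(Y_2-X_2)}{f(Y_2\mid Y_1)}.$$

**The first term.** Let $y_0$ maximize $f_1$, and put $w_0=\log(\varphi_1(0)/f_1(y_0))$. Then
$$\iota_1=w_0-\tfrac12|Z_1|^2+\log\frac{f_1(y_0)}{f_1(Y_1)},$$
so $\mathbb E\iota_1\ge w_0-j/2$. By (F1), $f_1$ is log-concave, and so $f_1(y)^{1-b}f_1(y_0)^b\le f_1((1-b)y+by_0)$. Integrating over $y$ gives
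$$\mathbb E\,e^{b\iota_1}\le e^{bw_0}(1-b)^{-j}\le e^{b(w_0+5j)}.$$

**The second term.** We have $\mathbb E\iota_2=I(X;Y_2\mid Y_1)\ge0$. Moreover,
$$f(y_2\mid y_1)=\mathbb E[\varphi_2(y_2-X_2)\mid Y_1=y_1].$$
Any two values of $X_2$ are at distance at most $2\sqrt{js}$. Jensen's inequality for the logarithm therefore gives
$$\iota_2\le2j+\frac1{\sqrt s}\big\langle Z_2,\;X_2-\mathbb E[X_2\mid Y_1]\big\rangle .$$
Given $(X,Y_1)$, the last term is a centered Gaussian with variance at most $4j$. Hence $\mathbb E[e^{b\iota_2}\mid X,Y_1]\le e^{2bj+2b^2j}\le e^{4bj}$.

Since $\iota_1$ is a function of $(X,Y_1)$, we get $\mathbb E\,e^{b\iota}\le e^{b(w_0+9j)}$. The claim follows from $w_0\le\mathbb E\iota+j/2$. ∎

### B.4 Proof of Lemma 5.7

For a node $w$, let $f_w(y)=\int_w\varphi(y-x)\,\nu(dx)$ and $W_w=\log\big(\varphi(Y-X)/f_w(Y)\big)$. Let $\mathbb E_w$ denote expectation when $X\sim\nu_w$. Under this law $W_w=\iota_w-\log\nu(w)$, so $\Phi(w)=\nu(w)\,\mathbb E_we^{bW_w}$.

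Let $X\sim\nu_u$ and let $u^B$ be the child containing $X$. Put $W'=W_{u^B}$ and $\xi=W'-W_u$. Then $\xi=-\log\pi_B(Y)\ge0$, where $\pi_i=f_{u^i}/f_u$ is the posterior probability of the child $u^i$. By Hölder's inequality, with norms taken under $\mathbb E_u$,
$$\frac{\Phi(u^0)+\Phi(u^1)-\Phi(u)}{\nu(u)}=\mathbb E_u\big[e^{bW'}(1-e^{-b\xi})\big]\le b\,\|e^{bW'}\|_{26/25}\,\|\xi\|_{26}. \tag{5}$$

**The first norm.** Since $26b/25\le0.99$, Lemma 5.6 applies to $\nu_{u^0}$ and $\nu_{u^1}$ with this exponent. It gives
$$\|e^{bW'}\|_{26/25}\le\max_i\exp\big(b\,(\mathbb E_{u^i}W_u+\mathbb E_{u^i}\xi+10j)\big).$$
We have $\mathbb E_u\xi=H(B\mid Y)\le\log2$, so $\mathbb E_{u^i}\xi\le2/\alpha$ by (3). By Jensen's inequality and (3),
$$\exp(b\,\mathbb E_{u^i}W_u)\le\mathbb E_{u^i}e^{bW_u}\le\frac2\alpha\,\mathbb E_ue^{bW_u}.$$
As $bj\le11$, we conclude that $\|e^{bW'}\|_{26/25}\lesssim\Phi(u)/\nu(u)$.

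**The second norm.** Let $\pi=\min(\pi_0,\pi_1)$. Then
$$\mathbb E_u[\xi^{26}\mid Y]=\sum_i\pi_i\log^{26}(1/\pi_i)\lesssim\sqrt{\pi(Y)}.$$
The quantity $\mathbb E_u\pi(Y)$ is the Bayes error for predicting $B$ from $Y$. By Lemma 5.5 and $\nu_u\le2\mu_u$, it is at most $6\varepsilon_u(s)^{1/3}$. Hence $\|\xi\|_{26}\lesssim\varepsilon_u(s)^{1/156}$.

Substituting both bounds and $b\le11/j$ into (5) proves the lemma. ∎

### B.5 Proof of Proposition 5.8

Put $\Lambda=Ljs$, and call $u$ *active* if it is clean and $V_u>\Lambda$. The hidden constants in Parts 1 and 2 do not depend on $L$.

**Part 1: the variance of an active node decreases.** Let $u$ be active. Since $\mu_u(K)\ge3/4$, (F3) gives $\mathbb E_{\mu_u}|X-PX|^2\lesssim js$. Using $PY$ as an estimate of $X$, we get
$$F_u(s)\le C_2\,js \tag{6}$$
for a universal $C_2$. As in (1), it follows that $F_u(\ell)\le C_2j\ell$ for all $\ell\ge s$.

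Choose $\eta=\eta(\alpha)>0$ with $2\alpha^{-1}(C_2\eta)^{1/3}\le\alpha/36$, and require $L\ge1/\eta$. Then $\ell=\eta V_u/j$ is at least $s$, and regularity gives $2\,\mathbb E\,\varepsilon_u(\ell)\le\alpha/36$. By Lemma 5.5,
$$\mathbb E\,g_u\ge\frac{\alpha\eta}{36}\cdot\frac{V_u}j. \tag{7}$$
Before time $\tau$, the nonnegative process $V_{U_i}$ therefore decreases in conditional expectation by at least a fixed positive amount per step. Thus $\tau$ is almost surely finite.

Since $\mathbb E\,\mu_{U_\tau}(K^c)=\mu(K^c)$, Markov's inequality gives the second claim of the proposition.

**Part 2: the total loss has an exponential moment.** Let $a=1/468$ and $\psi(V)=1-(1+V/\Lambda)^{-a}$. This function is concave and increasing, with values in $[0,1]$. For $V\ge\Lambda$ it satisfies $V\psi'(V)\ge\frac a4(\Lambda/V)^a$. By concavity and (7), on the event $i<\tau$,
$$\frac1j\Big(\frac\Lambda{V_{U_i}}\Big)^a\lesssim\psi(V_{U_i})-\mathbb E[\psi(V_{U_{i+1}})\mid\mathcal F_i].$$

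Define $y_i=(e^{18z_{U_i}}-1)\mathbf 1\{i<\tau\}$, which is $\mathcal F_{i+1}$-measurable. Since $z_u\le C_1$, we have $y_i\lesssim z_{U_i}$. By Jensen's inequality, regularity and (6), on the event $i<\tau$,
$$\mathbb E[y_i\mid\mathcal F_i]\lesssim\frac1j\Big(\frac{js}{V_{U_i}}\Big)^a=\frac{L^{-a}}j\Big(\frac\Lambda{V_{U_i}}\Big)^a .$$
Telescoping gives $\mathbb E[\sum_{l\ge i}y_l\mid\mathcal F_i]\lesssim L^{-a}$ for every $i$. Fix $L$ so large that this conditional expectation is at most $1/2$.

Let $S=\sum_{i<\tau}z_{U_i}$. Following Khas'minskii's argument, we expand the product and sum out the largest index first:
$$\mathbb E\,e^{18S}=\mathbb E\prod_i(1+y_i)=\sum_{r\ge0}\mathbb E\sum_{i_1<\dots<i_r}y_{i_1}\cdots y_{i_r}\le\sum_{r\ge0}2^{-r}=2. \tag{8}$$

**Part 3: the mass of the stopped cell.** If the root is not active, then $m_{U_\tau}=1$ and the first claim is trivial. Assume that it is active. Let $b=19\beta/18$, which satisfies the hypothesis of Lemma 5.7.

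Fix the infinite tree, and let $S(u)$ be the sum of $z_w$ over the strict ancestors $w$ of $u$. By Lemma 5.7, splitting an active leaf does not increase the sum of $e^{-S(u)}\Phi(u)$ over the leaves. Truncating at a finite depth and letting the depth grow, we get
$$\sum_ue^{-S(u)}\Phi(u)\le\Phi(\text{root}),$$
where $u$ ranges over the possible values of $U_\tau$. Each such $u$ has a clean parent, so $\Phi(u)\ge m_u^{1-b}/2$ by (2) and (3). Hence $\mathbb E[m_{U_\tau}^{-b}e^{-S}]\le2\Phi(\text{root})$.

The covariance of $\nu_{\text{root}}$ is at most $2\Sigma$. The Gaussian maximum entropy bound gives $\mathbb E\iota_{\text{root}}\le R(s/2)$, and so $\Phi(\text{root})\lesssim e^{bR(s/2)}$ by Lemma 5.6. Finally, by Hölder's inequality and (8),
$$\mathbb E\,m_{U_\tau}^{-\beta}\le\big(\mathbb E[m_{U_\tau}^{-b}e^{-S}]\big)^{18/19}\big(\mathbb E\,e^{18S}\big)^{1/19}\lesssim e^{\beta R(s/2)}.\qquad∎$$

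### B.6 Proof of Proposition 5.9

We first show that the variance is unlikely to increase much along the path. Suppose that the path has reached a node $u$, and let $\bar x$ be the mean of $\mu_u$. From then on, $V_{U_i}$ is at most the martingale $\mathbb E[|X-\bar x|^2\mid\mathcal F_i]$. By Doob's maximal inequality and (F3),
$$\mathbb P\big(\text{the path from }u\text{ meets a node with }V\ge y\ \big|\ \text{it reaches }u\big)\lesssim(V_u/y)^{40}. \tag{9}$$

Put $s_0=t^{0.9}\theta$ and $A_0=A(s_0)$.

**Case 1: $A_0<1/2$.** All eigenvalues of $\Sigma$ are then below $s_0$. So $\operatorname{tr}\Sigma\le2F(s_0)\le2t^{0.9}F(\theta)$, by (1). Applying (9) at the root bounds the probability by $O(t^{-4})$.

**Case 2: $A_0\ge1/2$.** Apply Proposition 5.8 with
$$s=2t^{0.95}\theta,\qquad j=\lceil2A_0\rceil\le4A_0,$$
and with $P$ the projection on the top $\min(j,d)$ eigenvectors of $\Sigma$. If the event in the statement occurs, then so does one of the following three events.

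*(a) $U_\tau$ is not clean.* At most $2A_0\le j$ eigenvalues are $s_0$ or larger. Hence
$$\mathbb E|X-PX|^2=\sum_{i>j}\lambda_i\le2F(s_0)\le js_0.$$
By (F3), $\mu(K^c)\lesssim(s_0/s)^{40}\le t^{-2}$. So this event has probability $\lesssim t^{-2}$.

*(b) $V_{U_\tau}\le Ljs$, and a later node has $V\ge tF(\theta)$.* Since $j\le4A(\theta)$, we have $Ljs\le8Lt^{0.95}F(\theta)$. By (9), this event has probability $\lesssim t^{-2}$.

*(c) $m_{U_\tau}\le1/(tk)$.* By (1), $R(s/2)\le R(s_0)\le\log k-0.45A_0\log t$. By Markov's inequality, this event has probability at most
$$(tk)^{-\beta}\,\mathbb E\,m_{U_\tau}^{-\beta}\lesssim t^{-\beta(1+0.45A_0)}.$$
If $\beta=0.9$, then $\beta(1+0.45A_0)\ge0.9\cdot1.225>1.1$. If $\beta=10/j$, then $0.45\beta A_0\ge4.5/4>1.1$. This proves the first claim.

For the second claim, replace $1/(tk)$ by $1/k$ in (c). The exponent becomes $0.45\beta A_0$. When $A_0\ge3$, this exceeds $1.1$ for both values of $\beta$. ∎

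### B.7 Proof of Proposition 5.10

Call a node *expensive* if its cost is at least $3G(k)/k$. If $k\le1$, this threshold exceeds the cost of the root, so $N(k)=0$. Assume that $k>1$. We use induction on $p$, simultaneously for all log-concave distributions.

**The case $p=1$.** Masses decrease by a factor of at least $1-\alpha$ along each edge. So for any $x>0$, a path contains $\lesssim1$ nodes with mass in $(x,2x]$. It follows that there are $\lesssim1/x$ such nodes in total, and hence $\lesssim k$ nodes of mass above $1/k$.

Let $R(\theta)=\log k$ and $t\in\{1,2,4,\dots\}$. An expensive node with mass in $(\frac1{2tk},\frac1{tk}]$ has $V_u\ge3tG(k)\ge tF(\theta)$, by Lemma 4.2. By Proposition 5.9, the expected total mass of these nodes is $\lesssim t^{-1.1}$. Their expected number is therefore $\lesssim kt^{-0.1}$. Summing over $t$ gives $\mathbb E\,N(k)\lesssim k$.

**Expensive nodes in a subtree.** Let $G_u$ and $N_u$ be the analogues of $G$ and $N$ for the distribution $\mu_u$ and the subtree rooted at $u$. By Cauchy–Schwarz and (F3), for every vector $w$,
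$$w^\top\Sigma_uw\le m_u^{-1}\,\mathbb E\big[\langle w,X\rangle^2\mathbf 1_u(X)\big]\le C_3m_u^{-1/2}\,w^\top\Sigma w,$$
where $C_3\ge1$ is universal. Thus $G_u\le C_3m_u^{-1/2}G$.

Put $k_u=C_3m_u^{1/6}k$. By Lemma 4.2, $G(k_u)\le m_u^{-1/3}G(k)$, and so
$$m_u\,\frac{G_u(k_u)}{k_u}\le\frac{G(k)}k .$$
Costs with respect to $\mu$ are $m_u$ times the costs with respect to $\mu_u$. Hence the subtree of $u$ contains at most $N_u(k_u)$ expensive nodes. In particular, if $u$ is expensive then $k_u>1$, so its depth is $\lesssim1+\log k\le k$.

**The induction step.** Let $p\ge2$. Summing over the positions $w$ in the infinite binary tree,
$$\mathbb E\,N(k)^p=\sum_w\mathbb E\big[\mathbf 1\{w\text{ is expensive}\}\,N(k)^{p-1}\big].$$
Condition on the cuts at the strict ancestors of $w$. These cuts determine whether $w$ is expensive. Removing the ancestors leaves a collection of subtrees whose cuts use fresh randomness, with at most two roots $u$ at each depth $i$. Each such root has $k_u\le C_3(1-\alpha)^{i/6}k$.

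If $w$ is expensive, Minkowski's inequality and the induction hypothesis bound the conditional $L^{p-1}$ norm of $N(k)$ by
$$\operatorname{depth}(w)+C(\alpha,p-1)^{1/(p-1)}\sum_uk_u\le C'(\alpha,p)\,k.$$
Therefore $\mathbb E\,N(k)^p\le(C'(\alpha,p)\,k)^{p-1}\,\mathbb E\,N(k)$, which completes the induction. ∎

## C Proofs for Section 6

### C.1 Proof of Theorem 6.1

By Theorem 4.3, it suffices to bound the cost by $O(G(k))$. Take optimal rates $r_i$ for $G(k)$. Let $j$ be the number of indices with $r_i\ge1$, and let $P$ project on the corresponding eigenvectors. Then
$$\operatorname{tr}((I-P)\Sigma)\le e^2G(k).$$
If $j=0$, this bounds the cost of the root and we are done.

Otherwise $k\ge e^j$. Decreasing each of these $j$ rates by 1 shows that $G(ke^{-j})\le e^2G(k)$. Let $n=\lfloor ke^{-j}\rfloor\ge1$, and let $S=T_n$ be the tree of Section 3 for the same cut rule. By Lemma 4.2 and Theorem 5.3, $\mathrm{cost}(S)\lesssim G(k)$.

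Both growth orders produce subtrees of the same infinite tree. Among the first $k-1$ splits in the order of the theorem, at least $k-n\ge k/2$ occur at or below leaves of $S$. Together, these splits reduce the cost by at most $\mathrm{cost}(S)$. Hence, just before one of them, every leaf $u$ of the current tree $T'$ has $m_ug_u\le2\,\mathrm{cost}(S)/k$. By Lemma 5.2, these leaves satisfy $m_u\lambda_{\max}(\Sigma_u)\lesssim\mathrm{cost}(S)/k$.

The leaves of $T'$ which are at or below leaves of $S$ have total cost at most $\mathrm{cost}(S)$. The other leaves of $T'$ are internal nodes of $S$, so there are fewer than $n$ of them. By the law of total variance, their total cost is at most
$$\sum_um_u\Big(j\lambda_{\max}(\Sigma_u)+\operatorname{tr}((I-P)\Sigma_u)\Big)\lesssim\frac{nj}k\,\mathrm{cost}(S)+\operatorname{tr}((I-P)\Sigma)\lesssim G(k).$$
Later splits do not increase the cost. ∎

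### C.2 Proof of Theorem 6.2

The case $k=1$ is trivial. Let $k=2^n>1$ and $R(\theta)=\log k$. Every node at depth $n$ has mass $1/k$, and the expected cost of the tree is $\mathbb E\,V_{U_n}$. Fix $t\ge1$ and put $s_0=t^{0.9}\theta$.

If $A(s_0)\ge3$, then Proposition 5.9 gives $\mathbb P(V_{U_n}\ge tF(\theta))\lesssim t^{-1.1}$.

If $A(s_0)<3$, then $\lambda_6<s_0$, and so $\lambda_1<\kappa s_0$. Hence
$$\operatorname{tr}\Sigma\le(1+\kappa)F(s_0)\le2\kappa t^{0.9}F(\theta).$$
Applying (9) at the root gives $\mathbb P(V_{U_n}\ge tF(\theta))\lesssim\min\{1,(\kappa^{10}/t)^4\}$.

Integrating over $t$ yields $\mathbb E\,V_{U_n}\lesssim\kappa^{10}F(\theta)$. Lemma 4.2 and Theorem 4.3 complete the proof. ∎
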